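# ON THE NUMBER OF PIECES OF A CONTINUOUS OPTIMAL POLICY ALONG LINE SEGMENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear program with fixed matrix and objective is shown to have a continuous piecewise linear optimal policy which, on every segment of right-hand sides admitting a solution, has at most $Cn^{30}(1+\log\kappa)$ times as many affine pieces as the optimal value. Here $n$ is the number of variables plus constraints, $\kappa$ bounds the circuit imbalance of the matrix, and $C$ is an absolute constant. For rational data the factor is polynomial in the size of the matrix, and the policy can be evaluated in polynomial time. The lexicographic policy can lose an exponential factor, and the analogous bound on planes is false.

## 1. Introduction

Fix a real $m\times l$ matrix $A$ and a vector $c\in R^l$, and let $b$ vary in the program

$$P(b):\quad \text{minimize } c\cdot x\quad\text{subject to}\quad Ax\ge b,\quad x\ge 0 .$$

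Write $B$ for the set, assumed nonempty, of those $b$ for which $P(b)$ has a solution. Denote the optimal value by $\Pi(b)$ and the optimal set by $\zeta(b)$. An *optimal policy* is a function $f$ on $B$ with $f(b)\in\zeta(b)$. Böhm [3] proved that $\zeta$ is lower hemicontinuous, and he obtained a continuous optimal policy by minimizing $x_1,\dots,x_l$ in turn over $\zeta(b)$. This policy is piecewise linear, as are those given by the basis decomposition of Walkup and Wets [13].

For a segment $\sigma\subset B$, let $\nu(g,\sigma)$ be the least number of subsegments into which $\sigma$ can be cut so that the function $g$ is affine on each. Since $c\cdot f=\Pi$, every optimal policy has $\nu(f,\sigma)\ge\nu(\Pi,\sigma)$, and the right side can be exponential [8]. For one segment given in advance, interpolation achieves equality. The question is whether a single continuous policy can come close on all segments at once. Theorem 1 answers this with a policy satisfying

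$$\nu(f,\sigma)\le Cn^{30}(1+\log\kappa)\,\nu(\Pi,\sigma)\qquad\text{for every segment }\sigma\subset B .$$

As with the bounds of Tardos [11] and of Vavasis and Ye [12], the factor depends on the matrix alone.

The usual continuous policies break ties by secondary objectives [3], [6], and Theorem 2 shows that Böhm's rule can lose an exponential factor. Nemesch et al. [9] observe that many optimal bases can be needed along a segment on which the value is constant. Lexicographic rules give rise to regular triangulations, in which a line may cross exponentially many cells; see Black and Xue [2] and the references there. Triangulations of polytopes that every line crosses only a few times are known in dimension three [4]. I know of no earlier polynomial bound, in variable dimension, that holds on every segment.

The proof glues local policies together. Variables of very different sizes are treated separately, an idea taken from [12]. The main difficulty is that repeated gluing can multiply the number of pieces. To prevent this, each switching surface is bent slightly, so that it becomes the zero set of a function that is convex on each of a few parts of the segment. The numbers of pieces then add. The underlying fact, that positive parts and nonnegative combinations preserve convexity, is also the basis of the networks in [1].

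## 2. Preliminaries

A function is *piecewise linear* if it is continuous and agrees at each point with one of finitely many linear functions.

Put $n=l+m$ and $W=\{(x,Ax):x\in R^l\}\subset R^n$, and extend $c$ by zeros. With $d=(0,-b)$, the program $P(b)$ asks for the cheapest nonnegative point of $d+W$. For $N\subset\{1,\dots,n\}$, let $x_N$ be the restriction of $x$ to $N$, and let $W_N=\{w_N:w\in W\}$. The unit vectors are denoted by $e_j$.

DEFINITION 1. A nonzero vector of a subspace is *elementary* if its support is minimal. The *circuit imbalance* of $A$ is the largest ratio $|g_i/g_j|$ of two nonzero coordinates of an elementary vector $g$ of $W$.

Throughout, $\kappa\ge1$ is an upper bound for the circuit imbalance, and

$$Q=(4n\kappa)^5,\qquad p=n+1,\qquad r=3p-1 .$$

For a nonzero integer matrix, Cramer's rule allows $\kappa$ to be the largest absolute value of a subdeterminant; see [5].

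Every vector $v$ of a subspace is a sum of elementary vectors $g$ that *conform* to it, meaning that $g_i\ne0$ implies $g_iv_i>0$ [10].

PROPOSITION 1. *Each $v\in W_N$ equals $w_N$ for some $w\in W$ with $\|w\|_\infty\le\kappa\|v\|_1$. The ratios of nonzero coordinates of an elementary vector of $W_N$ are at most $\kappa$ in absolute value.*

*Proof.* Decompose a preimage of $v$ into conforming elementary vectors, and discard those that vanish on $N$. Each remaining $g$ has $\|g\|_\infty\le\kappa\|g_N\|_1$, and the numbers $\|g_N\|_1$ add up to $\|v\|_1$. If $v$ is elementary, each remaining $g_N$ is a multiple of $v$. Q.E.D.

DEFINITION 2. A set $N$ is *admissible* if, for all $w\in W$,

(i) $w_N=0$ implies $c\cdot w=0$;

(ii) $w_N\ge0$ and $w_N\ne0$ imply $c\cdot w>0$.

Let $N$ be admissible. By (i), a point $x\in d_N+W_N$ has a well-defined *cost*, namely the cost of any extension of $x$ in $d+W$. Let $K_N$ be the set of $d\in R^n$ for which $d_N+W_N$ has a nonnegative point. For $d\in K_N$, the cheapest such points form a nonempty polytope $\zeta_N(d)$, by (ii). A nonnegative $x\in d_N+W_N$ belongs to $\zeta_N(d)$ exactly when

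$$c\cdot w\ge0\quad\text{for all }w\in W\text{ that are nonnegative on }\{i\in N:x_i=0\}.\tag{1}$$

Put $u^N_i(d)=\max\{x_i:x\in\zeta_N(d)\}$. Averaging one maximizer for each $i$ gives a *central point* $\bar x(d)\in\zeta_N(d)$ with $\bar x(d)\ge u^N(d)/n$.

A *basis* of $N$ is a subset whose unit vectors give a basis of $R^N/W_N$. Its *basic solution map* $\beta$ sends $d$ to the point of $d_N+W_N$ supported on that subset. For $j\in N$ outside the basis, $e_j-\beta(e_j)$ is elementary in $W_N$. Hence, for every basis,

$$|\beta_i(e_j)|\le\kappa .\tag{2}$$

Fix one basis of each admissible $N$ and put $s_N(d)=\|\beta(d)\|_1$. This defines a norm on $R^N/W_N$, with at most $n$ breakpoints on any line.

PROPOSITION 2. *If $x\in d_N+W_N$, then $s_N(d)\le n\kappa\|x\|_1\le n^2\kappa\|x\|_\infty$. If $x\in\zeta_N(d)$, then $\|x\|_\infty\le2\kappa s_N(d)$.*

*Proof.* The first assertion follows from (2). For the second, write $y=\beta(d)$ and decompose $x-y$ into conforming elementary vectors $g$ of $W_N$. Each $g$ has a negative coordinate, or a positive coordinate at which $x$ vanishes. Otherwise, by (ii), subtracting a small multiple of $g$ would improve $x$. At such a coordinate, $|x_i-y_i|\le|y_i|$. Summing over $g$ gives $\|x-y\|_\infty\le\kappa\|y\|_1$. Q.E.D.

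DEFINITION 3. Let $N$ be admissible and $d\in K_N$. A proper subset $M$ of $N$, possibly empty, is *$\gamma$-separated in $N$ at $d$* if $\mu=\min_{i\in N\setminus M}u_i^N(d)$ is positive and $u_i^N(d)\le\gamma\mu$ for all $i\in M$.

For $\gamma<1$, the sets separated at a given point form a chain under inclusion.

PROPOSITION 3. *Let $M\subset N$, with $N$ admissible. In* (a) *and* (b) *assume that $M$ is admissible too.*

(a) *If $x\in d_N+W_N$, $x\ge0$ and $x_M\in\zeta_M(d)$, then $x\in\zeta_N(d)$, and every point of $\zeta_N(d)$ restricts to a point of $\zeta_M(d)$.*

(b) *If $x\in\zeta_N(d)$ is positive on $N\setminus M$, then $x_M\in\zeta_M(d)$.*

(c) *If $M$ is $Q^{-1}$-separated in $N$ at $d$, then $M$ is admissible and $\zeta_M(d)$ is the restriction of $\zeta_N(d)$. In particular, $u^M(d)=u^N(d)_M$.*

*Proof.* The program for $M$ is a relaxation of that for $N$ with the same costs, which gives (a). Part (b) follows from (1).

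For (c), let $\bar x$ be a central point of $\zeta_N(d)$, so that $\bar x_i\ge\mu/n$ on $N\setminus M$. By (1), $w_M\ge0$ implies $c\cdot w\ge0$ for $w\in W$. This gives (i).

If (ii) failed, there would be $w\in W$ with $c\cdot w=0$, $w_M\ge0$ and $\|w_M\|_1=\mu/(n\kappa)$. By Proposition 1 and (i) one may assume $\|w\|_\infty\le\mu/n$. Then $\bar x+w_N$ is optimal and has a coordinate in $M$ that is at least $\mu/(n^2\kappa)>\mu/Q$, a contradiction.

By (a) and (b), $\zeta_N(d)$ restricts into $\zeta_M(d)$. Conversely, let $y\in\zeta_M(d)$. Proposition 2 gives $\|y-\bar x_M\|_1\le2n^3\kappa^2\mu/Q\le\mu/(n\kappa)$. Lift $y-\bar x_M$ to $w$ by Proposition 1. Then $\bar x+w_N$ is a nonnegative extension of $y$, and it is optimal by (a). Q.E.D.

For $1\le k\le n$ and $a\in\{0,\dots,n\}$, call the points of $6a(1,\dots,1)+6pZ^k$ the *grid points of color $a$*. The *cube* of a grid point is the closed ball of radius $r$ around it in the maximum norm. The following covering property is standard.

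PROPOSITION 4. *In the maximum norm, every point of $R^k$ is within $r-2$ of a grid point, and distinct cubes of one color are at distance at least $2$. Consequently a curve of length $\ell$ meets at most $p(1+\ell/2)$ cubes.*

*Proof.* Balls of radius $3p$ around the grid points of one color tile $R^k$. A given coordinate is at distance less than $3$ from the walls of at most one of these $n+1$ tilings. Some tiling is therefore excluded by no coordinate, which proves the first assertion. The rest follows from $6p-2r=2$. Q.E.D.

## 3. Main results

THEOREM 1. *Let $A$ and $c$ be real, with $B\neq\emptyset$, and let $\kappa\geq1$ bound the circuit imbalance of $A$. There is a continuous piecewise linear optimal policy $f$ such that*

$$\nu(f,\sigma)\le Cn^{30}(1+\log\kappa)\,\nu(\Pi,\sigma)$$

*for every segment $\sigma\subset B$, where $C$ is an absolute constant. If $A$ and $c$ are rational and $\kappa$ is a given integer, then $f$ can be chosen so that, for rational $b\in B$, the value $f(b)$ is computable in time polynomial in the binary sizes of $A,c,b,\kappa$.*

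*Proof.* Put

$$\lambda=1+\frac1r,\quad \rho=\frac1{6nr(r+1)},\quad T=432n^4p^2,\quad \gamma_N=Q^{-2|N|},\quad \alpha_k=\frac{2n-k}{24n^2}.$$

Note that $\lambda^r<3$. For each admissible $N$, a positively homogeneous piecewise linear map $f^N:R^n\to R^N$ will be constructed. It will depend only on $d_N+W_N$ and have two properties for $d\in K_N$:

(A) $f^N(d)\in\zeta_N(d)$ and $f^N(d)\ge\alpha_{|N|}u^N(d)$.

(B) If $L$ is $(\gamma_N/Q)$-separated in $N$ at $d$, then $f^N(d)_L=f^L(d)$.

The construction is by induction on $|N|$, the empty set being trivial. In Steps 1–4 fix $N\ne\emptyset$, and write $u,s,\gamma$ for $u^N,s_N,\gamma_N$. The objects constructed there are said to have *level* $N$.

*Step 1. Local coordinates.* A *frame* is a pair $(S,z)$ with the following properties. The set $S\subset N$ is nonempty, and $M=N\setminus S$ is admissible. The vector $z\in R^S$ is positive, and $(\log_\lambda z_i)_{i\in S}$ is a grid point. Finally,

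$$Q^{-1}\le\max z_i\le Q,\ \text{ and in decreasing order each }z_i\text{ exceeds }\gamma/9\text{ times its predecessor.}\tag{3}$$

For each frame choose $J\subset S$ whose unit vectors give a basis of the span of the $e_i$, $i\in S$, in $R^N/W_N$. Admissibility of both $M$ and $N$ implies $J\ne\emptyset$. Extend $J$ by elements of $M$ to a basis of $N$, and let $\beta$ now denote its basic solution map. One can arrange that

$$|\beta_i(e_j)|\le2z_i/z_j\qquad(i\in J,\ j\in S).\tag{4}$$

Indeed, when (4) fails, exchanging $i$ for $j$ more than doubles the absolute determinant of the basis $(z_ie_i)_{i\in J}$ of that span; compare [7].

Put $v_j=e_j-\beta(e_j)$ for $j\in S\setminus J$, and $v_j=e_j$ for the other $j\in N$. These vectors form a basis of $R^N$. A vector $w\in W_N$ supported on $S$ equals $\sum_{j\in S\setminus J}w_jv_j$. Define

$$\tau=3n^2\kappa\gamma\min z_i,\qquad \xi(d)=\Big(\frac{\beta_i(d)}{\rho z_i}\Big)_{i\in J},\qquad D(d)=\max_{i\in S}\Big|\log_\lambda\frac{u_i(d)}{z_i}\Big| ,$$

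with $D(d)=\infty$ if $d\notin K_N$ or one of these $u_i(d)$ vanishes. Call $d$ *thin* if $d\in K_M$ and $s_M(d)\le2\tau$. For thin $d$, all coordinates of points of $\zeta_M(d)$ lie in $[0,4\kappa\tau]$.

Suppose that $d$ and $d'$ are thin, that $\|\xi(d)-\xi(d')\|_\infty\le r$, and that $d\in K_N$ with $u_i(d)\ge z_i/3$ on $S$. Proposition 3, applied to $\bar x(d)$, shows that every $x\in\zeta_N(d)$ has $x_M\in\zeta_M(d)$. Given such an $x$ and any $y\in\zeta_M(d')$, let $x'$ be the point of $d'_N+W_N$ that equals $y$ on $M$ and $x$ on $S\setminus J$. It is obtained from any extension of $y$ by adding multiples of the $v_j$, $j\in S\setminus J$. Its remaining coordinates are

$$x'_i=\beta_i(d')-\sum_{j\in N\setminus J}\beta_i(e_j)x'_j\qquad(i\in J).\tag{5}$$

The same formula holds for $x$ and $d$. Since $12n^3\kappa^3\gamma\le r\rho$, subtraction gives

$$|x'_i-x_i|\le r\rho z_i+4n\kappa^2\tau\le\frac{z_i}{3n(r+1)}\qquad(i\in S).\tag{6}$$

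Apply this to $x=\lambda^{-1}x^*+(r+1)^{-1}\bar x(d)$, where $x^*\in\zeta_N(d)$ is arbitrary. Then $x'\ge\lambda^{-1}x^*$ on $S$, so $x'\in\zeta_N(d')$ by Proposition 3(a). Hence $u_i(d')\ge u_i(d)/\lambda$ on $S$. If $D(d)\le r-1$, then $u_i(d')\ge z_i/3$, and the roles of $d$ and $d'$ can be reversed. Thus, for thin $d$ and $d'$,

$$\|\xi(d)-\xi(d')\|_\infty\le r\ \text{ and }\ D(d)\le r-1\quad\text{imply}\quad D(d')\le D(d)+1.\tag{7}$$

*Step 2. Charts and local policies.* A *chart* $U=(S,z,q)$ consists of a frame and a grid point $q\in R^J$ whose *anchor* $a=\sum_{i\in J}\rho z_iq_ie_i$ satisfies $D(a)\le r-1$. The anchor has $\xi(a)=q$ and $s_M(a)=0$, so it is thin. Points of $\zeta_N(a)$ vanish on $M$ and are at most $3z$ on $S$. By (4),

$$\|q\|_\infty\le6n/\rho.\tag{8}$$

By (3) and (8) there are finitely many charts. Define

$$\varphi_U(d)=\min\{\,rs(d)-\|\xi(d)-s(d)q\|_\infty,\ \ 2s(d)-s_M(d)/\tau\,\}.$$

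Call $U$ *active* at $d$ if $\varphi_U(d)>0$. This forces $s(d)>0$. The *local policy* $f_U(d)$ equals $f^M(d)$ on $M$, equals $s(d)\bar x(a)$ on $S\setminus J$, and is completed on $J$ by (5) with $d'=d$.

Let $d\in K_N$ with $s(d)=1$. The following two assertions hold.

(C) *If $U$ is active at $d$, then $D(d)\le r$, the set $M$ is $Q\gamma$-separated in $N$ at $d$, and $f_U(d)$ is a point of $\zeta_N(d)$ with $f_U(d)\ge\alpha_{|N|-1}u(d)$.*

Indeed, $d$ is thin, and (7) applied to $a$ and $d$ gives $D(d)\le r$. In particular $z_i/3\le u_i(d)\le3z_i$ on $S$. For $i\in M$,

$$u_i(d)\le4\kappa\tau\le36n^2\kappa^2\gamma\min_{j\in S}u_j(d),$$

which proves the separation. On $S$, inequality (6) gives $f_U(d)_i\ge z_i/(4n)\ge u_i(d)/(12n)$. On $M$, the lower bound follows from (A) for $M$ and Proposition 3(c), which applies because $Q\gamma\le Q^{-1}$. Optimality follows from Proposition 3(a).

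(D) *Some chart has $\varphi_U(d)\ge1$.*

By Proposition 2, the largest $u_i(d)$ lies between $1/(n^2\kappa)$ and $2\kappa$. List the $u_i(d)$ in decreasing order. Let $S$ consist of the indices preceding the first term that is at most $\gamma$ times its predecessor, with $S=N$ if there is no such term. Then $M=N\setminus S$ is $\gamma$-separated, hence admissible.

By Proposition 4, choose $z$ with $D(d)\le r-2$. It satisfies (3), and Proposition 2 gives $s_M(d)\le\tau$. Next choose a grid point $q$ within $r-2$ of $\xi(d)$. By (7), its anchor has $D(a)\le r-1$. Thus $(S,z,q)$ is a chart, and $\varphi_U(d)\ge1$.

Group the charts into $np^2$ *layers* according to $|S|$ and the colors of their two grid points. Order the layers so that $|S|$ is nondecreasing. At most one chart of a layer is active at a given $d\in K_N$. To see this, normalize $s(d)=1$. By (C), $S$ indexes the $|S|$ largest coordinates of $u(d)$. Disjointness of the cubes of one color then determines $z$, and after that $q$.

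*Step 3. Gluing.* Start with $g=0$ and process the layers in order. Each chart contributes some nonnegative functions, called *switches*, and $g$ remains a linear combination, with vector coefficients, of switches of level $N$. The final $g$ is $f^N$.

For a chart $U$ of the current layer, write

$$f_U-g=\sum_{j\in N}\Delta_jv_j,\qquad \Delta_0=0 .$$

Let $\mathcal H$ consist of the switches of level $N$ from earlier layers and all switches of level $M$. Let $H$ be their sum. Each $\Delta_j$ is a linear function of $d$, plus a multiple of $s$, plus a combination $\sum_{h\in\mathcal H}c_{jh}h$. Choose first $\varepsilon>0$ and then $\eta>0$ so small that

$$\eta|c_{jh}|\le\varepsilon,\qquad\text{and}\qquad \varepsilon H+\eta|\Delta_j|\le\frac{s}{4T}\ \text{ on }K_N .\tag{9}$$

This is possible because all the functions are continuous and positively homogeneous on $R^N/W_N$, where $s$ is a norm. The switches of $U$ are

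$$h_{kj}=\max\Big\{0,\ \varphi_U-\frac{k-\frac12}{T}\,s+\varepsilon H+\eta\Delta_j\Big\},\qquad 1\le k\le T,\quad j\in N\cup\{0\}.\tag{10}$$

Add to $g$, simultaneously for all charts of the layer, the functions

$$\frac1{T\eta}\sum_{j\in N}\sum_{k=1}^T(h_{kj}-h_{k0})\,v_j .\tag{11}$$

On $K_N$ the switches of $U$ vanish wherever $U$ is not active.

Let $d\in K_N$ with $s(d)=1$. Then $h_{kj}-h_{k0}=\theta_{kj}\eta\Delta_j$ at $d$, with $0\le\theta_{kj}\le1$. By (9), one may take $\theta_{kj}=1$ if $T\varphi_U\ge k-\frac14$, and $\theta_{kj}=0$ if $T\varphi_U\le k-\frac34$. At most one $k$ falls under neither case. Hence, for some $\theta\in[0,1]$, the value of (11) at $d$ is

$$\sum_{j\in N}\theta_j\Delta_jv_j,\qquad|\theta_j-\theta|\le1/T.\tag{12}$$

If $\varphi_U(d)\ge1$, all $\theta_j$ equal $1$, and the new value of $g(d)$ is exactly $f_U(d)$.

*Step 4. Proof of* (A) *and* (B). If $s(d)=0$, then $f^N(d)=0$, $\zeta_N(d)=\{0\}$, and no set is separated. By homogeneity it remains to treat $s(d)=1$.

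First suppose that $U$ is active at $d$ and that $L\subset M$ is $Q\gamma$-separated in $N$ at $d$. Then

$$f^M(d)_L=f^L(d).\tag{13}$$

This is trivial if $L=M$. Otherwise $L$ is $Q\gamma$-separated in $M$, by Proposition 3(c). Since $Q\gamma_N\le\gamma_M/Q$, property (B) for $M$ applies.

After the layer of a chart given by (D), one has $g(d)=f_U(d)$. The claim is that after $k$ further active charts,

$$g(d)\in\zeta_N(d),\qquad g(d)_M=f^M(d),\qquad g(d)\ge\Big(\alpha_{|N|-1}-\frac{18nk}{T}\Big)u(d),\tag{14}$$

where $M$ belongs to the most recent active chart. For $k=0$ this is (C). Since $k\le np^2$, the coefficient in (14) is always at least $\alpha_{|N|}>0$.

Let $U$ be the next active chart. By the order of the layers, its set $M$ is contained in the preceding one. By (13), $g(d)$ and $f_U(d)$ agree on $M$. Their difference therefore lies in $W_N$ and is supported on $S$. Thus $\Delta_j=0$ unless $j\in S\setminus J$. For those $j$ one has $|\Delta_j|\le u_j(d)\le3z_j$, because both points are optimal.

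By (12) and (4), the new value of $g(d)$ differs from $(1-\theta)g(d)+\theta f_U(d)$ by a vector of $W_N$ supported on $S$. The $i$th coordinate of this vector is at most $6nz_i/T\le18nu_i(d)/T$ in absolute value. This proves the last two statements of (14), and the first follows from Proposition 3(a). Property (A) follows.

Now let $L$ be $(\gamma/Q)$-separated at $d$, and let $U$ be the last active chart. The sets $L$ and $M$ are comparable. If $M$ were a proper subset of $L$, then

$$\max_{i\in S\cap L}z_i\le\frac{9\gamma}{Q}\min_{i\in S\setminus L}z_i ,$$

contrary to (3). Hence $L\subset M$, and (B) follows from (13) and (14). The induction is complete.

*Step 5. The policy.* Since $B\neq\emptyset$, every nonnegative $w\in W$ has $c\cdot w\ge0$. Among those with $c\cdot w=0$, choose $w^0$ of largest support, and let $N_0$ be the complement of that support. If $w\in W$ and $w_{N_0}\ge0$, then adding a large multiple of $w^0$ makes $w$ nonnegative without changing its cost. It follows that $N_0$ is admissible.

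Fix a linear map $E:W_{N_0}\to W$ with $(Ev)_{N_0}=v$. For $b\in B$ and $d=(0,-b)$, put

$$\hat x=d+E\big(f^{N_0}(d)-d_{N_0}\big),\qquad \omega=\max\big(\{0\}\cup\{-\hat x_i/w_i^0:i\notin N_0\}\big).$$

The point $\hat x+\omega w^0$ is nonnegative, and its cost is the optimal value of the relaxed program for $N_0$. That value is therefore $\Pi(b)$. The first $l$ coordinates of this point define a piecewise linear optimal policy $f(b)$.

Forming $\omega$ multiplies the number of pieces on a segment by at most $n+1$. It is thus enough to show that $f^{N_0}$ has $O(n^{28}\log Q)$ pieces on a segment $d(t)$, $0\le t\le1$, along which the optimal value is affine.

*Step 6. Counting sets and charts.* On such a segment, interpolation between the endpoints gives an affine function $x(t)\in\zeta_{N_0}(d(t))$. Call $N$ *live at* $t\in(0,1)$ if $N=N_0$ or $N$ is $Q^{-1}$-separated in $N_0$ at $d(t)$. Let $\mathcal F$ be the family of sets that are live at some time.

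If $N$ is live at $t_0$, then $x(t_0)_N\in\zeta_N(d(t_0))$. A coordinate of $x(t)$ that vanishes at the interior point $t_0$ vanishes identically. By (1),

$$x(t)_N\in\zeta_N(d(t))\qquad(N\in\mathcal F,\ 0\le t\le1).\tag{15}$$

So the optimal value for $N$ is affine in $t$. Convex combinations of optimal points along the segment are then optimal, and each $u_i^N(d(t))$ is concave.

*The family $\mathcal F$ has $O(n^2)$ members.* For $N\in\mathcal F$ other than $N_0$, fix a time $t$ at which $N$ is live. Put $\theta=\max_{i\in N}u_i^{N_0}(d(t))$, with $\theta=0$ for $N=\emptyset$. The set

$$X(N)=\{i\in N_0:x_i(t)>\theta\}$$

is disjoint from $N$. Suppose $X(L)=X(N)$. Then $x_i(t)\le\theta$ on $L$. By (15) and Propositions 2 and 3(a),

$$u_i^{N_0}(d(t))\le2n^2\kappa^2\theta\qquad(i\in L).$$

Separation of $N$ gives $L\subset N$, and symmetry gives $L=N$. Finally, there are only $O(n^2)$ sets of the form $\{i:x_i(t)>\theta\}$, because the lines $\theta=x_i(t)$ cut the plane into $O(n^2)$ regions.

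Let $\mathcal U$ be the family of charts that are active somewhere on the segment and whose sets $N$ and $M$ both belong to $\mathcal F$.

*The family $\mathcal U$ has $O(n^{15}\log Q)$ members.* Fix $N$, $M$, and one of the at most $n+1$ open intervals on which $s_N(d(t))$ is affine and positive. There are $O(n^5)$ such choices.

On this interval each ratio $u_i^N(d(t))/s_N(d(t))$ is continuous and quasiconcave, so it has at most two monotone parts. By (3) and (C), the ratios with $i\in S$ lie in $[Q^{-2n^2},3Q]$ whenever a chart with these sets is active. Truncate them to this range and take logarithms to base $\lambda$. The resulting curve in $R^S$ has length $O(n^4\log Q)$. By (C) and Proposition 4, only $O(n^5\log Q)$ vectors $z$ occur.

For fixed $z$, the points $\xi(d(t))/s_N(d(t))$ lie on a line, which meets the cube of each $q$ that occurs. By (8), these cubes lie in a region of diameter $O(n^4)$. Hence $O(n^5)$ points $q$ occur. Multiplication gives the stated bound.

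*Step 7. Counting pieces.* Where $s_N$ and $s_M$ are affine, $\varphi_U$ is a minimum of at most $2n+1$ affine functions. Thus $(0,1)$ can be cut into $O(n^{17}\log Q)$ open intervals with two properties on each: every $s_N$, $N\in\mathcal F$, is affine, and every $\varphi_U$, $U\in\mathcal U$, is affine and of constant sign. Fix such an interval $I$.

Let $\mathcal F_I$ consist of the sets that are live at every point of $I$. It is a chain containing $N_0$. Suppose that a chart $U$ of level $N\in\mathcal F_I$ is active at some $t\in I$. By (C) and Proposition 3(c), its set $M$ is live at $t$. Therefore $U\in\mathcal U$, so $U$ is active throughout $I$, and hence $M\in\mathcal F_I$.

The switches of all other charts with level in $\mathcal F_I$ vanish on $I$. At most one chart of each layer is active, so the number of switches that remain is at most

$$(n+1)\cdot np^2\cdot T(n+1)=O(n^{11}).$$

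Consider these switches in the order of their construction. On $I$, the second entry of the maximum in (10) has the form

$$\text{an affine function of }t\ +\ \sum_{h\in\mathcal H}(\varepsilon+\eta c_{jh})\,h .$$

The coefficients are nonnegative by (9), and every $h\in\mathcal H$ is an earlier switch with level in $\mathcal F_I$. By induction, all these expressions and all these switches are convex on $I$.

A convex function is nonpositive on an interval, possibly empty. Taking its positive part therefore creates at most two new breakpoints. Consequently the switches have $O(n^{11})$ breakpoints in $I$ altogether, and the same bound holds for their linear combination $f^{N_0}$. Summing over $I$ gives $O(n^{28}\log Q)$, as required.

*Step 8. Evaluation.* Let the data be rational. Make every choice of a basis or a central point by a fixed deterministic polynomial algorithm. By (3) and (8), the data of a chart have polynomial size. The exchanges leading to (4) stop after polynomially many steps, since each more than doubles a determinant of polynomial size. Admissibility, the set $N_0$, a vector $w^0$, and the condition $D(a)\le r-1$ are all obtained by linear programming.

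The constants in (9) can be prescribed in advance. On $K_N$ a switch of level $N$ is at most $2s_N$, at most $np^2$ charts of a level are active, and $s_M\le n\kappa s_N$. Hence $H\le Q^{O(1)}s_N$, and $\varepsilon$ can be a fixed negative power of $Q$.

Index the layers first by $|N|$ and then by their order within a level. There are at most $n^2p^2$ indices. Suppose that all earlier layers use values of $\eta$ that are at least $\eta'$, where $\eta'\le1$. By (2), (5), (11) and $\|\bar x(a)\|_\infty\le3Q$, one has $|c_{jh}|\le Q^{O(1)}/\eta'$, and $|\Delta_j|\le Q^{O(1)}s_N/\eta'$ on $K_N$. Thus $\eta=Q^{-C'i}$ works for the layers of index $i$, with an absolute constant $C'$.

To evaluate at $d$, one needs only $N_0$ and the at most $n$ sets that are $Q^{-1}$-separated in $N_0$ at $d$. Treat them in increasing order. For each, compute $u^N(d)$, list the at most $np^2$ candidates for active charts as at the end of Step 2, and test them. Then evaluate (10) and (11) for the active charts. This takes polynomially many additions, comparisons and multiplications by rational constants of polynomial size, so all intermediate numbers have polynomial size. Q.E.D.

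The next theorem uses the familiar tent map. In both parts $\Pi=0$ and $\log\kappa$ is polynomial in $k$.

THEOREM 2. *Let $k\ge1$.*

(a) *There is a program with $c=0$, $k$ variables, $2k$ constraints and matrix entries in $\{0,\pm1,\pm2\}$ whose lexicographic policy has $2^k$ pieces on a segment.*

(b) *After one further constraint with integer coefficients of $O(k)$ bits is added, there is a two-dimensional plane on whose intersection with $B$ every piecewise linear optimal policy uses at least $2^{k-1}$ different affine maps.*

*Proof.* Write $x_0=t\in[0,1]$ for a parameter of the right-hand side, and impose

$$x_i\ge2x_{i-1}-1,\qquad x_i\ge1-2x_{i-1}\qquad(i=1,\dots,k).$$

Successive minimization gives $x_i^*(t)=|2x_{i-1}^*(t)-1|$. The function $x_k^*$ runs between $0$ and $1$ on each of $2^k$ equal intervals, in alternating directions. This proves (a).

For (b), put $\psi(x)=\sum_{i=1}^k4^{k-i}x_i$. For a feasible $x$, let $\delta_i=x_i-|2x_{i-1}-1|\ge0$. Induction gives $|x_j-x_j^*|\le\sum_{i\le j}2^{j-i}\delta_i$, and hence $x_j-x_j^*\ge\delta_j-\sum_{i<j}2^{j-i}\delta_i$. Summation yields

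$$\psi(x)-\psi(x^*)\ge\sum_{i=1}^k2^{k-i}\delta_i .$$

So $x^*(t)$ is the unique minimizer of $\psi$. The minimum $V(t)$ is convex, and by uniqueness it is affine on an interval only if $x^*$ is.

Add the constraint $\psi(x)\le v$, keep $c=0$, and consider the plane of the parameters $(t,v)$. Every policy equals $x^*(t)$ at $(t,V(t))$. Let $t_j$ be the midpoints of the $2^k$ intervals. No three of the points $(t_j,V(t_j))$ are collinear.

For each $j$, one affine map used by the policy agrees with it along a nontrivial part of the graph of $V$ that ends at $(t_j,V(t_j))$. The last coordinate of this map is nonconstant and equals $1/2$ at that point. The set where it equals $1/2$ is a line, so one map serves at most two indices $j$. Q.E.D.

*Remark 1.* For totally unimodular matrices, and so for network flow and transportation programs, one can take $\kappa=1$. The factor in Theorem 1 is then polynomial in $n$ alone. Whether $\log\kappa$ can be removed for arbitrary real matrices is left open. No attempt has been made to lower the exponent $30$. The policy constructed need not take its values at vertices.

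*Remark 2.* Böhm applied his theorem to the core of a side payment game, and Theorem 1 applies there as well. For $k$ players, write the core inequalities with each payoff as a difference of two nonnegative variables, and take $c=0$. Then $n=O(2^k)$ and $\log\kappa=O(k\log k)$. Hence there is a continuous piecewise linear core selection whose number of pieces, on every segment of games with nonempty core, is polynomial in the number of coalitions.
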